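# The Critical Penalty in Nonparametric Neighborhood Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Dong and Wang (2022) select the neighbors of a node by minimizing a pseudo log-likelihood with an $L_1$ penalty on smoothing spline ANOVA interactions. This loss is not bounded below, and we ask how large the penalty must be for the estimate to exist. We determine the critical value up to constant factors when the number $p$ of candidate neighbors grows with the sample size $n$. Its square is $n^{-1}$ times the largest eigenvalue tail that remains after $n$ principal components have been shared optimally among the interactions. The candidates may be of mixed types, and no decay of correlations is assumed. For cubic splines the critical value is of order $p^{3/2}n^{-2}\log^2(n/p)$ when $\log^7 n\le p\le cn$, and it is infinite when $p\ge n-1$. We also show that consistency requires no more than a penalty of larger order than the critical one, with no assumption that the estimate is bounded.

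**Keywords:** balancing weights, existence of estimators, mixed data, pseudo log-likelihood, smoothing spline ANOVA

## 1. Introduction

Neighborhood selection builds an undirected graph by modeling each variable given the others. A nonparametric model for a conditional density must be normalized at every observation, which is expensive. The pseudo log-likelihood of Jeon and Lin (2006), extended to conditional densities by Gu (2013), replaces the normalizing integral by a linear functional. The interaction screening loss of Vuffray et al. (2016) is a close relative. Dong and Wang (2022) combined the pseudo log-likelihood with a smoothing spline ANOVA (SS ANOVA) model, a quadratic penalty on main effects, and a penalty $\tau$ times the sum of the norms of the interactions.

This combination raises a question that does not arise for least squares. The loss can decrease linearly along a ray, and the penalty on interactions increases only linearly. Hence there is a random value $\tau_*$ below which the criterion has infimum $-\infty$. The convergence theory of Dong and Wang takes a bounded minimizer as given. How large is $\tau_*$, and how does it depend on the number and the types of the nodes?

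Two lines of work bear on this question. Banzato et al. (2025) found the same phenomenon for parametric density ratio estimators and characterized the critical penalty geometrically for a given data set. By duality, that penalty is the smallest imbalance attainable by reweighting the sample, as in entropy balancing (Hainmueller, 2012). The usual bound on this imbalance takes the true density ratio as the weight and has order $\sqrt{\log p/n}$; see, for example, Athey et al. (2018).

The second line concerns quadrature on random points in one reproducing kernel Hilbert space (RKHS), with signed weights (Bach, 2017) or positive weights (Hayakawa, 2026). The strongest general result we know is due to Neumayer et al. (2026). They integrate an $N$-dimensional space exactly with positive weights on $O(N\log N)$ random points and bound the remaining error by eigenvalue tails. The logarithm is necessary for general spaces. For $p$ cubic spline interactions under a uniform design, their bound applied to the direct sum exceeds the true order by a factor of about $\sqrt p\,\log^2 n$. Neither line gives the order of $\tau_*$.

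This paper makes three contributions. First, if $\sigma_{k1}\ge\sigma_{k2}\ge\cdots$ are the eigenvalues of the $k$th interaction kernel, we prove that
$$
\tau_*^2\asymp\frac1n\ \min_{d_1+\cdots+d_p\le n}\ \max_{1\le k\le p}\ \sum_{v>d_k}\sigma_{kv},
$$
provided that no single interaction takes more than $n/\log^7n$ of the components. Second, we prove this without logarithmic loss for Markov fields with bounded conditional densities and bounded chromatic number, including fields with long-range dependence. Third, we show that consistency begins at the same order.

Section 2 defines the critical penalty. Section 3 states the main results, and Section 4 works out examples. Section 5 discusses what remains open. All proofs are in the appendices.

## 2. Pseudo Log-likelihood Estimation and the Critical Penalty

We first recall the estimate and then characterize its existence for a given sample.

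### 2.1 Notation and SS ANOVA Model

Label the node of interest $0$ and the candidate neighbors $1,\dots,p$. Write $X=(Y,Z)$, where $Y$ is the variable at node $0$. Node $j$ has a probability space $(\mathcal X_j,\nu_j)$ as its range, and densities are taken with respect to these measures. We observe i.i.d. copies $X_i=(Y_i,Z_i)$, $i=1,\dots,n$, with $Z_i=(Z_{i1},\dots,Z_{ip})$. Let $P$ be their law and $P_n$ their empirical measure.

Let $\mathcal H_{(j)}=\mathcal H^0_{(j)}\oplus\mathcal H^1_{(j)}$ be a nonzero RKHS of functions with $\nu_j$-mean zero. Its kernel is bounded, and its unpenalized part $\mathcal H^0_{(j)}$ is finite dimensional. The model space $\mathcal M$ consists of the functions
$$
\eta=\varsigma+\sum_{j=0}^p\eta_j+\sum_{k=1}^p\eta_{0k},\qquad \varsigma\in\mathbb R,\quad \eta_j\in\mathcal H_{(j)},\quad \eta_{0k}\in\mathcal H_{(0)}\otimes\mathcal H_{(k)}.
$$
With $\eta_j^1$ the component of $\eta_j$ in $\mathcal H^1_{(j)}$ and $\|\cdot\|$ the RKHS norm, put
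$$
J(\eta)=\sum_{k=1}^p\|\eta_{0k}\|,\qquad K(\eta)=\sum_{j=0}^p\theta_j^{-1}\|\eta_j^1\|^2,
$$
where $\theta_j>0$. Given a known conditional density $\rho(y|z)$, let
$$
Q_nh=\frac1n\sum_{i=1}^n\int h(y,Z_i)\rho(y|Z_i)\,d\nu_0(y).
$$
The estimate of Dong and Wang (2022) minimizes
$$
\mathcal L(\eta)=P_ne^{-\eta}+Q_n\eta+\frac\lambda2K(\eta)+\tau J(\eta) \tag{1}
$$
over $\mathcal M$, where $\lambda>0$ and $\tau\ge0$. Positive weights in $J$ can be absorbed into the kernels.

### 2.2 The Critical Penalty

Let $\mathcal N=\bigoplus_j\mathcal H^0_{(j)}$ and $G(g)=\min_ig(X_i)-Q_ng$. Define
$$
\tau_*=\sup\{G(g):g\in\mathcal M,\ K(g)=0,\ J(g)\le1\}\in[0,\infty].
$$
For a probability vector $w\in\mathbb R^n$, define the imbalance of the $k$th interaction by
$$
\Gamma_k(w)=\sup\Big\{\sum_iw_ih(X_i)-Q_nh:\ h\in\mathcal H_{(0)}\otimes\mathcal H_{(k)},\ \|h\|\le1\Big\}.
$$

**Proposition 1** *If $\tau<\tau_*$, then $\inf\mathcal L=-\infty$. If $\tau\ge\tau_*$, then $\mathcal L$ is bounded below. If $\tau>\tau_*$ and $G(h)<0$ for all nonzero $h\in\mathcal N$, then $\mathcal L$ has a minimizer. Moreover,*
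$$
\tau_*=\min_w\max_k\Gamma_k(w), \tag{2}
$$
*where $w$ ranges over the probability vectors with $\sum_iw_ih(X_i)=Q_nh$ for all $h\in\mathcal N$, and $\min\emptyset=\infty$.*

**Remark 1** Proposition 1 is the RKHS counterpart of the criterion of Banzato et al. (2025). The value $\tau_*$ does not depend on $\lambda$ or the $\theta_j$, so smoothing the main effects more heavily does not restore existence.

**Remark 2** For computation, Dong and Wang bound the sum of the smoothing parameters of the interactions by a constant $M$. This replaces $\tau J$ by $\lambda J^2/(2M)$. A minimizer $\hat\eta$ of that criterion over $\mathcal M$ also minimizes (1) with $\tau=\lambda J(\hat\eta)/M$, because the two convex criteria have the same directional derivatives at $\hat\eta$. Therefore $J(\hat\eta)\ge M\tau_*/\lambda$. When $\tau_*>0$, relaxing the constraint makes the interactions diverge at least linearly in $M$.

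## 3. Theoretical Analysis

We now determine the order of $\tau_*$. Fix a constant $B\ge2$. Everything else may vary with $n$.

**Condition 1** *$X$ has a positive density. The conditional density of each node given all the others takes values in $[1/B,B]$, and so does $\rho$. The nodes $1,\dots,p$ can be split into at most $B$ classes, none of which contains an edge of the conditional independence graph.*

**Condition 2** *The kernel of $\mathcal H_{(j)}$ is a finite or infinite sum $\sum_v\mu_{jv}e_{jv}(x)e_{jv}(x')$. The $\mu_{jv}$ are positive, nonincreasing and summable. The $e_{jv}$ are orthonormal in $L_2(\nu_j)$, and $\sum_{v\le m}e_{jv}^2\le Bm$ for all $m$. The space $\mathcal H^0_{(j)}$ has an $L_2(\nu_j)$-orthonormal basis whose squares sum to at most $B$.*

**Condition 3** *The space $\mathcal H_{(0)}$ is infinite dimensional, $\mu_{0,2v}\ge\mu_{0v}/B$ for all $v$, and $\sum_{v\le m}e_{0v}^2\ge m/B$ for all $m\ge B$.*

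The graphs allowed by Condition 1 include those of bounded degree and all bipartite graphs. The true model need not be pairwise or smooth. Condition 3 concerns node $0$ only and holds for splines. The other nodes may have kernels of finite rank.

Let $\sigma_{k1}\ge\sigma_{k2}\ge\cdots$ list the products $\mu_{0a}\mu_{kb}$, padded with zeros if there are finitely many. Define
$$
d_k(t)=\min\Big\{d\ge0:\sum_{v>d}\sigma_{kv}\le t\Big\},\qquad
t_n=\min_{d_1+\cdots+d_p\le n}\ \max_k\sum_{v>d_k}\sigma_{kv},
$$
where $d$ and the $d_k$ are nonnegative integers. In Theorems 1–3, $\delta\in(0,1)$ is arbitrary, the positive constants $c$ and $C$ depend only on $B$ and $\delta$, and $n\ge C$.

**Theorem 1** *Assume Conditions 1 and 2. Let $t\ge0$ satisfy $p+\sum_kd_k(t)\le cn$ and $\max_kd_k(t)\le n/\log^3n$. With probability at least $1-\delta$, we have $\tau_*\le C\sqrt{t/n}$, and (1) has a minimizer for every $\tau>\tau_*$.*

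**Theorem 2** *Assume Conditions 1–3. Let $t>0$ satisfy $\sum_k\min\{d_k(t),n/\log^7n\}\ge n/2$. With probability at least $1-\delta$, we have $\tau_*\ge c\sqrt{t/n}$.*

The two bounds match, which gives our main result.

**Theorem 3** *Assume Conditions 1–3, $p\le cn$, and $\max_kd_k(t_n)\le n/\log^7n$. With probability at least $1-\delta$,*
$$
c\sqrt{t_n/n}\ \le\ \tau_*\ \le\ C\sqrt{t_n/n},
$$
*and (1) has a minimizer for every $\tau>\tau_*$.*

Thus the penalty $\tau$ leaves about $d_k(n\tau^2)$ directions of the $k$th interaction uncontrolled. The estimate exists when the sample is large enough to balance all these directions.

The next theorem shows that slightly more penalty gives consistency. Let $\kappa=\sum_j\theta_j\sum_v\mu_{jv}$, which is of order $p$ for fixed kernels and fixed $\theta_j$.

**Theorem 4** *Assume Conditions 1–3, $p/n\to0$, and $\max_kd_k(t_n)\le n/\log^7n$. Suppose that the conditional density of $Y$ given $Z$ is $e^{\eta^*}\rho$ with $\eta^*\in\mathcal M$. If*
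$$
\frac{\tau}{\sqrt{t_n/n}}\to\infty,\qquad \frac{n\lambda}{\kappa}\to\infty,\qquad \tau J(\eta^*)+\lambda K(\eta^*)\to0,
$$
*then (1) has a minimizer with probability tending to one. Moreover, $\int|\hat\eta-\eta^*|\,dP\to0$ in probability, uniformly over all minimizers $\hat\eta$.*

The model assumption in Theorem 4 is that of Dong and Wang (2022). Their analysis keeps $p$ fixed and assumes, in their Condition 4, that the estimate stays uniformly within a bounded distance of the truth. Theorem 4 needs neither restriction, although it gives no rate.

## 4. Examples

### 4.1 Cubic Splines and Mixed Data

Call a node *continuous* if its range is $[0,1]$ with Lebesgue measure and it has the cubic spline space of Dong and Wang (2022). This space consists of the mean-zero functions in $W_2^2[0,1]$, with linear functions unpenalized. Call a node *categorical* if it has $q_j\ge2$ levels, the uniform measure, the kernel $1\{x=x'\}-1/q_j$, and no unpenalized part.

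**Corollary 1** *Assume Condition 1. Let node $0$ be continuous. Of the other nodes, let $p_1$ be continuous and $p_2$ be categorical with at most $B$ levels. Suppose that $p=p_1+p_2\le cn$ and that each of $p_1,p_2$ is either zero or at least $\log^7n$. For $n\ge C$, with probability at least $1-\delta$,*
$$
\tau_*\asymp\frac{p_1^{3/2}\log^2(n/p_1)+p_2^{3/2}}{n^2}.
$$
*The first term is omitted if $p_1=0$, and the constants depend only on $B$ and $\delta$.*

For example, with continuous nodes, a penalty of the familiar order $n^{-4/5}$ defines an estimate up to $p\asymp n^{4/5}/\log^{4/3}n$ and fails beyond that order. When $p$ reaches the sample size, no penalty suffices.

**Proposition 2** *Suppose that $X$ has a density and that node $0$ and at least $n-1$ other nodes are continuous. Then $\tau_*=\infty$ almost surely.*

### 4.2 Categorical Data

If all nodes are categorical, Theorem 1 applies with $t=0$ and $d_k(0)=(q_0-1)(q_k-1)$. Under Condition 1, it gives $\tau_*=0$ with probability at least $1-\delta$ once $n\ge C\sum_kd_k(0)$ and $\max_kd_k(0)\le n/\log^3n$. By (2), nonnegative weights then balance all the interactions exactly. The required sample size is proportional to the number of constraints, even when the numbers of levels grow.

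## 5. Conclusion

The regularization path of nonparametric neighborhood selection ends at a critical penalty. In high dimensions its order is found by sharing $n$ principal components among the interactions. Below this order there is no estimate, and above it consistency is possible.

The results have limits. The lower bound does not cover fixed $p$, and we have not tried to reduce the exponent $7$. We do not determine $\tau_*$ for $cn<p<n-1$. We treat $\rho$ as known, which covers a $\rho$ fitted on independent data but not one fitted on the same sample. Finally, we study the exact problem (1), whose approximation by a small set of representers may have a smaller critical value. The limiting constant in Theorem 3, if there is one, remains open.

## Appendix A. Probability Inequalities

We use the standard symmetrization and contraction inequalities (Ledoux and Talagrand, 1991), the Marcinkiewicz–Zygmund inequality, and the following three results. Their constants are absolute. Vectors lie in a separable Hilbert space with norm $|\cdot|$.

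**(I1)** (Bousquet, 2002.) Let $V_1,\dots,V_n$ be i.i.d. and centered, with $|V_1|\le b$ and $\sup_{|a|\le1}E\langle a,V_1\rangle^2\le s^2$. With probability at least $1-e^{-x}$,
$$
\Big|\frac1n\sum_iV_i\Big|\le C\Big\{\sqrt{E|V_1|^2/n}+s\sqrt{x/n}+bx/n\Big\}.
$$

**(I2)** (Oliveira, 2010, Lemma 1.) Let $V_1,\dots,V_n$ be i.i.d. with $|V_1|\le b$ and $EV_1V_1^T\preceq I$. Then
$$
\Pr\Big(\Big\|\sum_iV_iV_i^T\Big\|_{\rm op}>3n\Big)\le4n^2e^{-cn/b^2}.
$$
This bound is free of the dimension, so it extends from $\mathbb R^d$ by truncation.

**(I3)** (Rudelson and Vershynin, 2013, Corollary 2.4.) For a vector $\epsilon$ of independent random signs, a linear map $A$, and any vector $a$,
$$
\Pr\big(|A\epsilon-a|<\|A\|_{\rm HS}/2\big)\le2\exp\big(-c\|A\|_{\rm HS}^2/\|A\|_{\rm op}^2\big).
$$

## Appendix B. Proofs

**Proof of Proposition 1:** Write ${\rm pen}=\lambda K/2+\tau J$. Minimizing over the constant gives
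$$
\bar{\mathcal L}(g):=\min_\varsigma\mathcal L(g+\varsigma)=1+\log P_ne^{-g}+Q_ng+{\rm pen}(g).
$$
Hence
$$
1-\log n\le\bar{\mathcal L}(g)+G(g)-{\rm pen}(g)\le1. \tag{3}
$$
If $\tau<\tau_*$, some $g$ has $K(g)=0$ and $G(g)>\tau J(g)$. Then $\bar{\mathcal L}(xg)\to-\infty$ as $x\to\infty$.

The functional $G$ is positively homogeneous and is $2$-Lipschitz in the supremum norm. So if $\tau_*<\infty$, there is a finite $A$ with $G(g)\le\tau_*J(g)+A\sqrt{K(g)}$. By (3),
$$
\bar{\mathcal L}(g)\ge(\tau-\tau_*)J(g)+\lambda K(g)/2-A\sqrt{K(g)}-\log n.
$$
This is bounded below when $\tau\ge\tau_*$. When $\tau>\tau_*$, both $J$ and $K$ are bounded on sublevel sets. If also $G<0$ on the unit sphere of $\mathcal N$, then (3) bounds the component of $g$ in $\mathcal N$. Thus $\bar{\mathcal L}$ is continuous, convex and coercive on the Hilbert space $\mathcal M\ominus\{1\}$, and it attains its minimum.

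Finally, write $\min_ig(X_i)=\min_w\sum_iw_ig(X_i)$ and apply the minimax theorem on the simplex. The supremum over $g$ is $\max_k\Gamma_k(w)$ if $w$ balances $\mathcal N$, and it is infinite otherwise. This proves (2). □

**Proof of Proposition 2:** Almost surely, there is an affine function $\ell$ of the continuous coordinates of $z$ with $\ell(Z_i)=Y_i$ for all $i$. The function $h=y-\ell(z)$ vanishes at the data and has $J(h)=K(h)=0$. Also,
$$
Q_nh=\frac1n\sum_i\Big\{\int y\rho(y|Z_i)\,dy-Y_i\Big\}\ne0
$$
almost surely. Therefore $G$ is unbounded above on the multiples of $h$. □

We next collect some facts and prove two lemmas. Unless stated otherwise, constants depend only on $B$, and $L=\log n$. For functions of $(y,z_k)$, the symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_1$ refer to $\nu_0\otimes\nu_k$.

By Condition 1, the joint density of nodes $0$ and $k$ lies in $[B^{-2},B^2]$. Positivity gives the global Markov property (Lauritzen, 1996). Hence, given all variables outside one class, the variables in that class are independent with densities in $[1/B,B]$.

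Summation by parts in each index and Condition 2 give
$$
\sum_{a,b}c_{ab}\,e_{0a}^2(y)e_{kb}^2(z)\le B^2\sum_{a,b}c_{ab} \tag{4}
$$
whenever $c_{ab}\ge0$ is nonincreasing in each index. Let $\psi_{kv}$ be the product $e_{0a}e_{kb}$ that corresponds to $\sigma_{kv}$, with ties broken lexicographically, and put $\psi_{kv}=0$ beyond the rank. By (4), $\sum_{v=1}^m\psi_{kv}^2\le B^2m$.

For $u\in\mathcal M$, write $u=u_0+\sum_{k\ge1}u_k$ with $u_0=\varsigma+\eta_0$ and $u_k=\eta_k+\eta_{0k}$. Then $\int u_k\,d\nu_k=0$ for every $y$. The first lemma is a conditional form of an inequality of Johnson and Schechtman (1989).

**Lemma 1** *Assume Condition 1. Let the functions $\phi_k(y,z_k)$ satisfy $|\phi_k|\le1$ and $\sum_k\int\phi_k^2\,d\nu_k\le1$ for every $y$. For all $u\in\mathcal M$,*
$$
\sum_{k\ge1}|\langle\phi_k,u_k\rangle|\le CP|u|,\qquad\Big(\sum_{k\ge1}\|u_k\|_1^2\Big)^{1/2}\le CP|u|.
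$$

**Proof:** Fix a class $I$, and let $E'$ denote expectation given the variables outside $I$. For $k\in I$ put $U_k=u_k-E'u_k$. Let $S=(\sum_{k\in I}U_k^2)^{1/2}$ and $m=2E'S$. The Marcinkiewicz–Zygmund inequality gives
$$
m\le CE'|u-E'u|\le2CE'|u|.
$$
The variable $(S^2-U_k^2)^{1/2}$ is conditionally independent of $U_k$ and is at most $m$ with probability at least $1/2$. With $0/0=0$, it follows that
$$
\frac m2=\sum_{k\in I}E'\frac{U_k^2}{S}\ge\frac12\sum_{k\in I}E'\frac{U_k^2}{|U_k|+m}.
$$
Consequently,
$$
\sum_{k\in I}E'[U_k^2;|U_k|\le m]\le2m^2,\qquad\sum_{k\in I}E'[|U_k|;|U_k|>m]\le2m.
$$
Let $\bar\phi_k=\phi_k-\int\phi_k\,d\nu_k$, so that $\int\phi_ku_k\,d\nu_k=\int\bar\phi_kU_k\,d\nu_k$. Split this integral at $|U_k|=m$. Use the Cauchy–Schwarz inequality on the first part and $|\bar\phi_k|\le2$ on the second. Since the conditional densities are at least $1/B$,
$$
\sum_{k\in I}\Big|\int\phi_ku_k\,d\nu_k\Big|\le(\sqrt{2B}+4B)m.
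$$
Take expectations, use the lower bound on the density of $Y$, and sum over the classes. This proves the first claim. For the second, take $\phi_k=a_k\,{\rm sign}(u_k)$ with $\sum_ka_k^2=1$. □

Let $R(u)=n^{-1}\sum_i\epsilon_iu(X_i)$, where the $\epsilon_i$ are independent random signs. For $\varepsilon\in(0,1)$ and $t\ge0$, define
$$
\|u\|_*=P|u|+\frac{\sqrt t\,J(u)+\sqrt{\kappa K(u)}}{\varepsilon\sqrt n},\qquad\mathcal U=\{u\in\mathcal M:\|u\|_*\le1\}.
$$
General bounds for the Rademacher complexity of an $L_1$ ball contain a logarithm; see Dai et al. (2022). The next lemma avoids it.

**Lemma 2** *Assume Conditions 1 and 2, $p+\sum_kd_k(t)\le\varepsilon^2n$, and $\max_kd_k(t)\le n/L^3$. For $n\ge n_0(B,\varepsilon)$,*
$$
E\sup_{u\in\mathcal U}|R(u)|\le C\varepsilon.
$$

**Proof:** Put $m_k=2d_k(t)$ and $\bar m=1+\max_km_k\le3n/L^3$. Monotonicity of the eigenvalues gives $\sum_v\min(\sigma_{kv},\sigma_{k,d+1})\le2t$ for $d\ge m_k$. Together with (4), this yields
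$$
\sigma_{k,d+1}\le\frac{2t}{d+1},\qquad\sum_{v>d}\sigma_{kv}\psi_{kv}^2\le2B^2t\qquad(d\ge m_k). \tag{5}
$$
Denote the basis of $\mathcal H^0_{(k)}$ in Condition 2 by $\psi_{kv}$ with indices $v\le0$. Let $s_j$ be the residual of $\eta_j$ after $L_2(\nu_j)$-projection on $\mathcal H^0_{(j)}$. It depends only on $\eta_j^1$, and $\sum_j\|s_j\|_\infty\le C\sqrt{\kappa K(u)}$. We have
$$
u_k=s_k+\sum_vu_{kv}\psi_{kv},\qquad u_{kv}=\langle u_k,\psi_{kv}\rangle.
$$
Let $u\in\mathcal U$. By (5) and Lemma 1,
$$
\|u_k\|_\infty\le\|s_k\|_\infty+C\bar m\|u_k\|_1+C\sqrt t\,\|\eta_{0k}\|\le Cn.
$$
The function $u_0-s_0$ is the projection of $u_0$ on $\{1\}\oplus\mathcal H^0_{(0)}$, so
$$
\|u_0-s_0\|_\infty\le C\|u_0\|_1\le C\Big(P|u|+\sum_k\|u_k\|_1\Big)\le C\sqrt p.
$$
In particular, $\|u\|_\infty\le Cn^2$.

*Step 1: removing strongly correlated directions.* Let $\Psi(x)$ be the vector of all $\psi_{kv}(x)$ with $v\le m_k$. Then $|\Psi|^2\le C\varepsilon^2n$. Let $H$ be the spectral projection of the matrix $P(\Psi\Psi^T)$ on its eigenvalues above $L$. Let $\Pi$ be the orthogonal projection in $L_2(P)$ on the span of the coordinates of $H\Psi$. Its kernel satisfies
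$$
\Pi(x,x)\le|\Psi(x)|^2/L\le C\varepsilon^2n/L.
$$
Write $\tilde h=h-\Pi h$. Then $\tilde\Psi=(I-H)\Psi$, and
$$
P\tilde h^2\le Ph^2,\qquad\|\Pi h\|_\infty^2\le\frac{Cn}{L}Ph^2,\qquad|\tilde\Psi|^2\le Cn,\qquad P(\tilde\Psi\tilde\Psi^T)\preceq LI. \tag{6}
$$
With $\xi_{kv}=R(\tilde\psi_{kv})$, we have
$$
R(u)=R(\Pi u)+R(\tilde u_0-\tilde s_0)+\sum_{j\ge0}R(\tilde s_j)+\sum_{k\ge1}\sum_vu_{kv}\xi_{kv}. \tag{7}
$$

The first term equals $P(\Theta u)$, where $\Theta(x)=R(\Pi(x,\cdot))$. The summands of $\Theta(x)$ have absolute value and second moment at most $C\varepsilon^2n/L$. By (I1), for each $x$ we have $|\Theta(x)|\le C_1\varepsilon$ with probability at least $1-n^{-10}$. Split $P(\Theta u)$ according to whether this bound holds. Since $E\Theta(x)^2\le C$, the Cauchy–Schwarz inequality and Fubini's theorem bound the expected supremum by $C_1\varepsilon+Cn^2n^{-5}$.

The second term ranges over a space of dimension at most $B+1$, so its expected supremum is at most $C\sqrt{p/n}\le C\varepsilon$.

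For the third term, write $\eta_j^1=\sum_vc_{jv}\sqrt{\theta_j\mu_{jv}}\,e_{jv}$, where $\sum c_{jv}^2=K(u)\le\varepsilon^2n/\kappa$. The Cauchy–Schwarz inequality and (6) bound its expected supremum by $(\varepsilon^2n/\kappa)^{1/2}(B\kappa/n)^{1/2}=\sqrt B\,\varepsilon$.

*Step 2: the leading components.* Put $\xi_k=\sum_{v\le m_k}\xi_{kv}\psi_{kv}$. The terms of (7) with $v\le m_k$ sum to $\sum_k\langle\xi_k,u_k\rangle$. For fixed $(y,z_k)$, we have $\xi_k(y,z_k)=R(a^T\tilde\Psi)$ with $|a|^2\le C\bar m$. By (6) and (I1), with probability at least $1-n^{-10}$,
$$
|\xi_k(y,z_k)|\le CL\sqrt{\bar m/n}\le\varepsilon.
$$
For fixed $y$, the vector $(\xi_k(y,\cdot))_k\in\bigoplus_kL_2(\nu_k)$ equals $R(A_y\tilde\Psi)$ for a linear map with $\|A_y\|_{\rm op}^2\le C\bar m$. The first inequality in (6) gives
$$
P|A_y\tilde\Psi|^2\le B^2\sum_k\int\sum_{v\le m_k}\psi_{kv}^2(y,z)\,d\nu_k(z)\le C\varepsilon^2n.
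$$
Apply (I1) with $s^2=CL\bar m$ and $b=C\sqrt{\bar mn}$. With probability at least $1-n^{-10}$,
$$
\Big(\sum_k\int\xi_k^2(y,z)\,d\nu_k(z)\Big)^{1/2}\le C_2\varepsilon.
$$
Let $\phi_k$ equal $\xi_k$ at the points where this bound and $|\xi_k|\le\varepsilon$ both hold, and let it be zero elsewhere. Lemma 1 gives $\sum_k|\langle\phi_k,u_k\rangle|\le C\varepsilon$. Also $E\|\xi_k-\phi_k\|_1\le Cn^{-5}$ and $\|u_k\|_\infty\le Cn$. So the remainder has expected supremum at most $Cn^{-3}$.

*Step 3: the tails.* For $d\ge m_k$, let $T_k(d)=(\sum_{v>d}\sigma_{kv}\xi_{kv}^2)^{1/2}$. By (5) and (6), the vector $V=(\sqrt{\sigma_{kv}}\,\tilde\psi_{kv})_{v>d}$, multiplied by a random sign, satisfies the assumptions of (I1) with
$$
P|V|^2\le Ct,\qquad s^2=\frac{Ct}{d+1},\qquad b=C\sqrt t+C\sqrt{\frac{nt}{L(d+1)}}.
$$
Therefore
$$
\Pr\{T_k(d)>C_3\sqrt{t/n}\}\le e^{-10\min(d+1,L)}. \tag{8}
$$
Let $\hat m_k$ be the least $d\ge m_k$ with $T_k(d)\le C_3\sqrt{t/n}$. Let $\Omega$ be the event that $\hat m_k\le\max(m_k,\lfloor L\rfloor)$ for all $k$. By (8), $\Pr(\Omega^c)\le n^{-9}$. Hence $\Omega^c$ contributes at most $Cn^{-7}$ to $E\sup|R(u)|$.

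On $\Omega$, the terms of (7) with $v>\hat m_k$ sum to at most $C_3\sqrt{t/n}\,J(u)\le C_3\varepsilon$ in absolute value. The remaining terms sum to $\sum_k\langle\zeta_k,u_k\rangle$, where $\zeta_k=\sum_{m_k<v\le\hat m_k}\xi_{kv}\psi_{kv}$. By Lemma 1, this is at most $C(\sum_k\|\zeta_k\|_\infty^2)^{1/2}$ in absolute value.

For $1\le v\le L$, we have $P\tilde\psi_{kv}^2\le B^2$ and $\|\tilde\psi_{kv}\|_\infty^2\le Cn$, so $E\xi_{kv}^4\le C/n^2$. By (8) and the Cauchy–Schwarz inequality,
$$
E[\|\zeta_k\|_\infty^2;\Omega]\le\sum_{m_k<d\le L}B^2d\sum_{v=1}^dE[\xi_{kv}^2;\hat m_k=d]\le\frac Cn\sum_{d\ge1}d^2e^{-5d}.
$$
These terms therefore contribute at most $C\sqrt{p/n}\le C\varepsilon$. Adding all the bounds proves the lemma. □

**Proof of Theorem 1:** The passage from an $L_1$ estimate to positive weights follows an idea of Mhaskar et al. (2001), also used by Neumayer et al. (2026). Let $f(y|z)$ be the true conditional density, and put $r=\rho/f\in[B^{-2},B^2]$. Define
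$$
\Delta=\sup_{\mathcal U}|P_n(ru)-Q_nu|+\sup_{\mathcal U}|(P_n-P)(r|u|)|.
$$
The conditional mean of $P_n(ru)$ given $Z_1,\dots,Z_n$ is $Q_nu$. Symmetrize the first term conditionally and the second unconditionally. Contraction and Lemma 2 then give $E\Delta\le C\varepsilon$. Choose $\varepsilon=\varepsilon(B,\delta)$ so that $\Delta<B^{-2}$ with probability at least $1-\delta$, and set $c=\varepsilon^2$.

For $g$ with $K(g)=0$, put $u=g-\min_ig(X_i)$. Since $u=|u|$ at the data,
$$
\begin{aligned}
G(g)=-Q_nu&=\{P_n(ru)-Q_nu\}+(P-P_n)(r|u|)-P(r|u|)\\
&\le(\Delta-B^{-2})P|u|+\Delta\varepsilon^{-1}\sqrt{t/n}\,J(g).
\end{aligned}
$$
When $\Delta<B^{-2}$, this gives $\tau_*\le\varepsilon^{-1}\sqrt{t/n}$. It also gives $G(g)<0$ for nonzero $g\in\mathcal N$. Proposition 1 completes the proof. □

**Proof of Theorem 2:** By (2), it suffices to bound $\max_k\Gamma_k(w)$ from below for all probability vectors $w$. Put $d_k=\min\{d_k(t),n/L^7\}$. Choose a subset $I$ of one class such that $d_k\ge1$ on $I$ and
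$$
\frac n{2B}\le D:=\sum_{k\in I}d_k\le n.
$$

*Step 1: test functions.* Fix $k\in I$. Let $s=\sigma_{k,d_k(t)}$ and $T=\sum_v\min(\sigma_{kv},s)$. By the definition of $d_k(t)$, we have $T\ge\max\{t,d_k(t)s\}$. Put
$$
\omega_{ab}=d_k\min(\mu_{0a}\mu_{kb},s)/T.
$$
These numbers are nonincreasing in each index, lie in $[0,1]$, sum to $d_k$, and satisfy $\omega_{ab}\le d_k\mu_{0a}\mu_{kb}/t$.

For a power of two $m\ge B$, define the $\ell_2$-valued function
$$
\Phi_k(y,z)=\Big(\omega_{\lceil a/m\rceil,b}^{1/2}\,e_{0a}(y)e_{kb}(z)\Big)_{a,b}.
$$
It has $\nu_k$-mean zero. Summation by parts and Conditions 1–3 give
$$
|\Phi_k|^2\le B^2md_k,\qquad\int|\Phi_k(y,z)|^2\,d\nu_k(z)\ge\frac{md_k}B,\qquad P(\Phi_k\Phi_k^T)\preceq B^2I. \tag{9}
$$
Since $\int\rho^2\,d\nu_0\le B$, Bessel's inequality gives a bound that is free of $m$:
$$
\Big|\int\Phi_k\rho\,d\nu_0\Big|^2\le B\sum_b\omega_{1b}e_{kb}^2\le B^2d_k. \tag{10}
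$$
Let $\beta=\log_2B$. Condition 3 implies $\mu_{0,\lceil a/m\rceil}\le m^\beta\mu_{0a}$. Hence, for a unit vector $x$, the function $x^T\Phi_k$ has squared RKHS norm at most $m^\beta d_k/t$. With $\Phi=(\Phi_k)_{k\in I}$, it follows that
$$
\Big|\sum_iw_i\Phi(X_i)-Q_n\Phi\Big|^2\le\frac{m^\beta D}{t}\max_k\Gamma_k(w)^2. \tag{11}
$$

For integers $1\le\ell\le\log_2n+2$, let $m_\ell$ be the least power of two that is at least $M\ell^5$. The constant $M\ge B$ is chosen below. Put
$$
\gamma_\ell=\frac{2^{\ell-2}}n,\qquad V_\ell=\frac{\gamma_\ell m_\ell D}{32B^2\ell^2}.
$$
At level $\ell$ we use $\Phi$ with $m=m_\ell$. Let $\bar\Phi=EQ_n\Phi$. By (10), $E|Q_n\Phi-\bar\Phi|^2\le B^2D/n$. By Markov's inequality, with probability at least $1-C/M$,
$$
|Q_n\Phi-\bar\Phi|\le\sqrt{V_\ell}/8\quad\text{at every level.} \tag{12}
$$

*Step 2: a net for the weights.* We use random rounding, as Livshyts (2021) did for smallest singular values. The coordinates of $w$ below $1/(2n)$ carry mass at most $1/2$. So for some $\ell$, the coordinates in $[\gamma_\ell,2\gamma_\ell)$ carry mass at least $1/(4\ell^2)$. There are then at least $1/(8\ell^2\gamma_\ell)$ of them.

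Let $N=\lceil6144B^4\rceil$ and $h=\gamma_\ell/(N\ell^2)$. Round the $w_i$ independently and without bias to adjacent multiples $w_i'$ of $h$. Then ${\rm Var}(w_i')\le hw_i$. By (9) and Markov's inequality, some outcome satisfies $\sum_iw_i'\le3$ and
$$
\Big|\sum_i(w_i'-w_i)\Phi(X_i)\Big|^2\le3hB^2m_\ell D\le V_\ell/64. \tag{13}
$$
Let $\mathcal W_\ell$ be the set of vectors in $(h\mathbb Z_{\ge0})^n$ that have sum at most $3$ and at least $1/(8\ell^2\gamma_\ell)$ coordinates in $[\gamma_\ell,2\gamma_\ell]$. This set is nonrandom and contains $w'$. Counting multisets gives
$$
\log|\mathcal W_\ell|\le\frac3h\log\{e(1+nh/3)\}\le\frac{6N\ell^3}{\gamma_\ell}. \tag{14}
$$

*Step 3: anti-concentration on the net.* Generate the sample as follows. First draw all variables outside $I$. Given these, draw independent copies $Z_{ik}^+,Z_{ik}^-$ of each $Z_{ik}$ with $k\in I$. Finally, let an independent sign $\epsilon_{ik}$ select one copy. Put
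$$
W_{ik}=\{\Phi_k(Y_i,Z_{ik}^+)-\Phi_k(Y_i,Z_{ik}^-)\}/2.
$$
Then $\Phi_k(X_i)-\epsilon_{ik}W_{ik}$ does not depend on the signs.

Given the variables outside $I$, the $W_{ik}$ are independent. By (9) and the lower bound on the densities, $|W_{ik}|^2$ has conditional mean at least $m_\ell d_k/(2B^2)$ and is at most $B^2m_\ell d_k$. Unconditionally, the $W_{ik}$ are i.i.d. in $i$, with $EW_{ik}W_{ik}^T\preceq B^2I$. Also,
$$
D/\max_kd_k\ge L^7/(2B),\qquad m_\ell d_k\le CMn/L^2.
$$
Apply the scalar Chernoff bound, (I2), and a union bound. With probability $1-o(1)$, for all $i$, all $k\in I$ and all levels,
$$
\sum_{k\in I}|W_{ik}|^2\ge\frac{m_\ell D}{4B^2},\qquad\Big\|\sum_iW_{ik}W_{ik}^T\Big\|_{\rm op}\le3B^2n. \tag{15}
$$

Condition on everything except the signs, and suppose that (15) holds. Fix $w'\in\mathcal W_\ell$, and condition further on the signs with $w_i'\notin[\gamma_\ell,2\gamma_\ell]$. In the remaining signs, $\sum_iw_i'\Phi(X_i)-\bar\Phi$ has the form $A\epsilon-a$. The map $A$ is block diagonal in $k$, so (15) gives
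$$
\|A\|_{\rm HS}^2\ge V_\ell,\qquad\|A\|_{\rm op}^2\le12B^2\gamma_\ell^2n.
$$
By (I3), the inequality
$$
\Big|\sum_iw_i'\Phi(X_i)-\bar\Phi\Big|\ge\sqrt{V_\ell}/2 \tag{16}
$$
fails with probability at most $2\exp(-c_1M\ell^3/\gamma_\ell)$, where $c_1$ depends only on $B$. Choose $M=M(B,\delta)$ so that $c_1M\ge6N+1$ and (12) fails with probability at most $\delta/2$. By (14), the probability that (16) fails for some $\ell$ and some $w'\in\mathcal W_\ell$ is at most $2\sum_\ell\exp(-\ell^3/\gamma_\ell)=o(1)$.

*Step 4: conclusion.* For large $n$, (12) and (16) hold together with probability at least $1-\delta$. On this event, take any $w$, with its level $\ell$ and its rounding $w'$. By (12), (13) and (16), the left side of (11) is at least $V_\ell/16$. Thus
$$
\max_k\Gamma_k(w)^2\ge\frac tn\cdot\frac{2^{\ell-2}m_\ell^{1-\beta}}{512B^2\ell^2}.
$$
Since $m_\ell\le2M\ell^5$, the last factor is bounded away from zero uniformly in $\ell$. □

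**Proof of Theorem 3:** By definition, $\sum_kd_k(t_n)\le n$. All the $\sigma_{kv}$ are positive, so $\sum_kd_k(t_n)>n-p$. Otherwise we could add one component to every interaction and make all the tails smaller than $t_n$. For $p\le n/2$, Theorem 2 now gives the lower bound.

Condition 3 implies $\mu_{0a}\ge\mu_{0,\lceil a/2\rceil}/B$, and hence $\sigma_{kv}\ge\sigma_{k,\lceil v/2\rceil}/B$. It follows that $\sum_{v>d}\sigma_{kv}\le B\sum_{v>2d}\sigma_{kv}$, so $d_k(Bt)\le\lceil d_k(t)/2\rceil$. Iterating gives
$$
p+\sum_kd_k(B^jt_n)\le2p+2^{-j}n. \tag{17}
$$
For $j=j(B,\delta)$ large and $p/n$ small, Theorem 1 applies with $t=B^jt_n$. □

**Proof of Theorem 4:** Existence follows from Theorem 3. Fix a small $\varepsilon>0$. By (17), Lemma 2 applies for large $n$ with $t=B^jt_n$, where $j$ depends only on $\varepsilon$.

Here $r=e^{-\eta^*}$. The function $\varphi(x)=e^{-|x|}-1+|x|$ is even, convex and $1$-Lipschitz, and $\varphi(x)\le e^{-x}-1+x$. Define $\Delta'$ like $\Delta$ in the proof of Theorem 1, with $\varphi(u)$ in place of $|u|$. The same argument gives $E\Delta'\le C\varepsilon$.

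Suppose that $u\in\mathcal U$ and $\mathcal L(\eta^*+u)\le\mathcal L(\eta^*)$. By Jensen's inequality,
$$
P_n\{r(e^{-u}-1)\}+Q_nu\ge P_n\{r\varphi(u)\}-\{P_n(ru)-Q_nu\}\ge B^{-2}\varphi(P|u|)-\Delta'.
$$
Also, $\tau J(u)+\lambda K(u)/4\le{\rm pen}(\eta^*+u)+{\rm pen}(\eta^*)$. Hence
$$
B^{-2}\varphi(P|u|)+\tau J(u)+\lambda K(u)/4\le\Delta'+2\,{\rm pen}(\eta^*).
$$
For large $n$, the right side is at most $2\sqrt\varepsilon$ with probability at least $1-C\sqrt\varepsilon$. On this event $P|u|\le C\varepsilon^{1/4}$. The assumptions on $\tau$ and $\lambda$ then give $\|u\|_*\le C\varepsilon^{1/4}+o(1)<1$.

The set $\{u:\mathcal L(\eta^*+u)\le\mathcal L(\eta^*)\}$ is convex, contains zero, and has no point with $\|u\|_*=1$. So it lies in $\mathcal U$, and every minimizer satisfies $P|\hat\eta-\eta^*|\le C\varepsilon^{1/4}$. Since $\varepsilon$ is arbitrary, the theorem follows. □

**Proof of Corollary 1:** Categorical nodes satisfy Condition 2 with the real Fourier basis. For a continuous node, the RKHS norm is equivalent to the Sobolev norm, and $\mu_v\asymp v^{-4}$. For $h$ in the span of $e_1,\dots,e_m$, the Gagliardo–Nirenberg inequality gives
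$$
\|h\|_\infty^2\le C\|h\|_2^{3/2}\|h\|^{1/2}\le Cm\|h\|_2^2.
$$
Thus $\sum_{v\le m}e_v^2\le Cm$, and summation by parts gives $\sum_{v>m}\mu_ve_v^2\le Cm^{-3}$.

For Condition 3, fix $y\in[0,1]$. Take a smooth bump of height one and width $1/\omega$ at $y$, and subtract its mean. For large $\omega$, the resulting $h$ has $h(y)\ge1/2$, $\|h\|_2^2\le C/\omega$ and $\|h\|^2\le C\omega^3$. Splitting its expansion at $m$ gives
$$
\frac12\le C\omega^{-1/2}\Big(\sum_{v\le m}e_v^2(y)\Big)^{1/2}+C(\omega/m)^{3/2}.
$$
Taking $\omega$ to be a small multiple of $m$ yields $\sum_{v\le m}e_v^2(y)\ge cm$ for large $m$. So Conditions 2 and 3 hold after $B$ is enlarged.

There are of order $x\log(x+1)$ pairs of positive integers with $ab\le x$. For $d\ge1$, the tail $\sum_{v>d}\sigma_{kv}$ is therefore of order $d^{-3}\log^4(d+1)$ for a continuous node $k$. It is of order $d^{-3}$ for a categorical node. Nodes of the same type have equal $d_k(t_n)$, so these values are at most $n/p_1$ and $n/p_2$, respectively. This verifies the assumption of Theorem 3 and bounds $t_n$ from below. Giving half of the components to each type bounds it from above. We obtain
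$$
t_n\asymp(p_1/n)^3\log^4(n/p_1)+(p_2/n)^3,
$$
and Theorem 3 completes the proof. □
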